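# Second-Order Convergence of the Matrix-Dilation Approach on Adapted Divisions: A Sharp Error Bound for Robust Semidefinite Programs with a Functional Variable

Claude

*Autonomous unpublished manuscript*

This paper determines the optimal worst-case convergence rate of Oishi's matrix-dilation approach to robust semidefinite programming with a functional variable. The approach divides a $p$-dimensional parameter polytope into $J$ subregions, and its known error bound is at best of order $J^{-1/p}$. We assume that the constraint is polynomial in the parameter, that the problem is strictly feasible and has a bounded minimizing sequence, and that affine functions are allowed on each subregion. We show that suitable problem-dependent divisions into at most $J$ simplices then give an error $O(J^{-2/p})$. The optimal function need not be continuous. For $p\ge2$, no choice of division or polynomial degree improves this exponent in the worst case. Under the same assumptions, we also give an adaptive algorithm that needs no knowledge of an optimal solution. Its error is $O(J^{-2})$ for $p=1$ and $O(J^{-1/(p-1)})$ for $p\ge2$.

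**Keywords:** parameter-dependent Lyapunov functions, robust semidefinite programming, matrix dilation, convergence rate, semialgebraic geometry, adaptive division.

## 1. Introduction

Robust performance analysis with a parameter-dependent Lyapunov function leads to a linear matrix inequality (LMI) that contains an unknown function and must hold on a continuum of parameter values. A common remedy is to divide the parameter set, use a polynomial on each subregion, and certify the inequality there by finitely many LMIs. This idea appears in the spline methods [11, 17] and in current software [18]. The size of the resulting semidefinite programming (SDP) problem grows with the number $J$ of subregions. It is therefore important to know how much accuracy $J$ subregions can provide.

Oishi [13] gave a quantitative answer for the matrix-dilation approach, extending the results of [12, 15] to a functional variable. His main theorem bounds the error in the optimal value by a constant times the maximum radius of the subregions. With $p$ parameters, this is at best of order $J^{-1/p}$, so accuracy $\epsilon$ is guaranteed with an SDP problem of size $O(\epsilon^{-p})$. He also proposed a heuristic for adaptive division, without a rate.

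In this paper, we reduce the size to $O(\epsilon^{-p/2})$. The approximate problem is that of [13], and no assumption is added on the original problem. We require only that the polynomial on each subregion include the linear terms. We prove that suitable divisions give an error $O(J^{-2/p})$ and that this exponent is optimal in the worst case for $p\ge2$. The divisions have to be adapted to the problem, since on uniform grids the error can be of order $J^{-1/p}$ for every fixed degree. Ours are constructed from an optimal solution, so this result describes what the approach can achieve and does not give a cheap way to find the division. We therefore add an algorithm that uses only optimal values of SDP problems. It improves the exponent $1/p$ for every $p$ and reaches $2/p$ for $p\le2$.

Second-order accuracy is familiar in affine approximation of smooth data; compare the relaxation of Oishi–Alamo [14], which has no functional variable. Vertex interpolation is also standard in multiparametric convex programming [2]. The difficulty here is that the optimal function may have unbounded derivatives and jumps along curved surfaces. Recent rates for related problems rely on regularity. Rezaei–Wei–Han [16] obtain $O(J^{-\gamma/p})$ for piecewise constant policies under a Hölder condition of exponent $\gamma\le1$, and Bareilles et al. [1] approximate tame functions that are Lipschitz. We know of no earlier bound better than $O(J^{-1/p})$ under the assumptions of [13].

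Our main external tool is the Yomdin–Gromov lemma in the cellular form of Binyamini–Novikov [3]. The use of this lemma to approximate semialgebraic sets by parametric patches is due to Yomdin [19]. We have to turn such patches into nonoverlapping simplices and control the conservatism of matrix dilation on very thin ones. For the latter purpose, we evaluate the constraint at noncommuting matrices, by an argument of the kind used for noncommutative Positivstellensätze [10].

Sections 2 and 3 recall the problem and the approach. Section 4 states and proves the upper bound. Section 5 treats adaptive division, Section 6 gives examples that establish sharpness, and Section 7 concludes the paper.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\operatorname{sym}A:=(A+A^{\mathrm T})/2$. The symbols $\succeq$ and $\succ$ refer to the semidefinite order, $\otimes$ is the Kronecker product, and $\nabla\psi$ is the Jacobian of $\psi$. For $\alpha\in\mathbb Z_+^p$, we put $\theta^\alpha:=\theta_1^{\alpha_1}\cdots\theta_p^{\alpha_p}$. The vertex set of a polytope $\sigma$ is $\operatorname{ver}\sigma$. Basic facts on semialgebraic sets, such as the Tarski–Seidenberg theorem and cylindrical decomposition, are found in [5, 8].

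## 2. Problem

Let $\Theta\subset\mathbb R^p$ be a compact $p$-dimensional polytope. As in [13], we study

$$
P:\quad\text{minimize }c^{\mathrm T}x\quad\text{subject to }E(x)\succeq O,\quad \mathcal F(x,\phi(\theta);\theta)\succeq O\quad(\forall\theta\in\Theta).
$$

The variables are $x\in\mathbb R^n$ and $\phi\in\Phi$, where $\Phi$ is a linear space of piecewise continuous maps $\Theta\to\mathbb R^{n_\phi}$ that contains the piecewise polynomials. The symmetric matrix $E(x)$ is affine in $x$. The $m\times m$ symmetric matrix $\mathcal F(x,a;\theta)$ is affine in $(x,a)$ and polynomial in $\theta$. In control applications, $\phi$ collects the entries of a Lyapunov matrix and $c^{\mathrm T}x$ is a performance level.

Although the data are polynomial, an optimal function may have to be discontinuous.

**Example 1.** On $\Theta=[-1,1]^p$, minimize a scalar $x$ subject to

$$
\operatorname{diag}\{1-\phi(\theta),\ 1+\phi(\theta),\ x+\theta_1(\phi(\theta)-1),\ x+\theta_1(\phi(\theta)+1)\}\succeq O .
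$$

The constraint says that $|\phi(\theta)|\le1$ and $x\ge|\theta_1|-\theta_1\phi(\theta)$. The pair $(x,\phi)=(2,0)$ is strictly feasible. The optimal value is $0$, and attaining it requires $\phi(\theta)=\operatorname{sign}\theta_1$ for $\theta_1\ne0$. $\square$

## 3. Matrix-dilation approach

This section recalls the construction of [13]. Fix a finite set $S\subset\mathbb Z_+^p$, put $\phi_u(\theta):=\sum_{\alpha\in S}u_\alpha\theta^\alpha$, and expand

$$
F(x,u;\theta):=\mathcal F(x,\phi_u(\theta);\theta)=\sum_{\alpha\in V}F_\alpha(x,u)\theta^\alpha .
$$

Here $V\subset\mathbb Z_+^p$ contains every exponent that occurs and is the vertex set of an *arborescence*. This is a finite directed tree rooted at $0$ whose arcs have the form $(\alpha,\alpha+e_i)$, with $e_i$ a unit coordinate vector. We fix an arbitrary such tree.

Two matrices with $m\times m$ blocks are associated with the tree. The symmetric matrix $G(x,u)$ has blocks indexed by $V\times V$. Its $(0,0)$ block is $2F_0(x,u)$, and its $(0,\alpha)$ and $(\alpha,0)$ blocks are $F_\alpha(x,u)$ for $\alpha\ne0$. The matrix $H(\theta)$ has block rows indexed by $V$ and one block column for each arc. The column of $(\alpha,\alpha+e_i)$ has $-\theta_iI$ in row $\alpha$ and $I$ in row $\alpha+e_i$. All other blocks of $G$ and $H$ are zero.

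A *subregion* is a $p$-dimensional convex polytope $\sigma\subseteq\Theta$. Its *dilated constraint* is

$$
G(x,u)+H(\theta)W^{\mathrm T}+WH(\theta)^{\mathrm T}\succeq O\qquad(\forall\theta\in\operatorname{ver}\sigma).\tag{1}
$$

Let $\mathcal X(\sigma)$ be the convex set of all $x$ such that $E(x)\succeq O$ and (1) holds for some $u$ and $W$. A *division* $\Delta$ is a finite family of subregions with disjoint interiors and union $\Theta$. The approximate problem is the SDP problem

$$
P(\Delta):\quad\text{minimize }c^{\mathrm T}x\quad\text{subject to }x\in\mathcal X(\sigma)\quad(\forall\sigma\in\Delta).
$$

Since (1) is affine in $\theta$, it extends from the vertices to all of $\sigma$. The block column $M(\theta):=(\theta^\alpha I)_{\alpha\in V}$ satisfies $M^{\mathrm T}H=O$ and $M^{\mathrm T}GM=2F$. These two facts give the following.

**Proposition 2** ([13])**.** *The constraint (1) implies $F(x,u;\theta)\succeq O$ on $\sigma$, and hence $\inf P\le\inf P(\Delta)$. Moreover, $\mathcal X(\sigma)\subseteq\mathcal X(\sigma')$ whenever $\sigma'\subseteq\sigma$.*

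The *maximum radius* of a division is

$$
\overline{\operatorname{rad}}\,\Delta:=\max_{\sigma\in\Delta}\ \min_{\theta\in\sigma}\ \max_{\theta'\in\sigma}\ \max_i|\theta_i'-\theta_i| .
$$

Comparison of volumes shows that

$$
(2\,\overline{\operatorname{rad}}\,\Delta)^p\,|\Delta|\ge\operatorname{vol}\Theta.\tag{2}
$$

## 4. A second-order upper bound on the approximation error

### 4.1. Upper bound

We work under the following conditions.

**Assumption 3.**

(a) Some $(x^0,\phi^0)\in\mathbb R^n\times\Phi$ satisfies $E(x^0)\succ O$ and $\mathcal F(x^0,\phi^0(\theta);\theta)\succ O$ for all $\theta\in\Theta$.

(b) The problem $P$ has a minimizing sequence $(x_k,\phi_k)$ such that $\|x_k\|$ and $\sup_\theta\|\phi_k(\theta)\|$ are bounded in $k$.

(c) The set $S$ contains $0,e_1,\dots,e_p$. $\square$

Condition (a) is Assumption 3 (a) of [13], and (b) follows from the case $\epsilon=0$ of Assumption 3 (b) there. Condition (c) is stronger than the requirement $0\in S$ in [13], but it concerns only the user's choice of polynomial. Section 6 shows that $0\in S$ alone is not enough.

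Our main result is the following.

**Theorem 4.** *Under Assumption 3, there are constants $C$ and $J_0$ such that, for every $J\ge J_0$, some division $\Delta$ of $\Theta$ into at most $J$ simplices satisfies $\overline{\operatorname{rad}}\,\Delta\le CJ^{-1/p}$ and*

$$
0\le\inf P(\Delta)-\inf P\le C\,J^{-2/p}.
$$

By (2), the error on these divisions is $O((\overline{\operatorname{rad}}\,\Delta)^2)$, whereas Theorem 4 of [13] gives $O(\overline{\operatorname{rad}}\,\Delta)$. Because the subregions are simplices, $P(\Delta)$ has $O(J)$ variables and at most $(p+1)J+1$ LMIs of fixed size. Thus an SDP problem of size $O(\epsilon^{-p/2})$ attains accuracy $\epsilon$. The constants depend on the problem and, unlike those of [13], are not explicit.

The exponent is optimal, as will be proved in Section 6.

**Theorem 5.** *For every $p\ge2$, there is a problem $P$ on $[0,1]^p$ satisfying Assumption 3 (a) and (b) such that*

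$$
\inf P(\Delta)-\inf P\ge\frac1{64p}\,|\Delta|^{-2/p}
$$

*for every $S$, every arborescence, and every division $\Delta$. For $p=1$, the same holds if $S$ is fixed to be $\{0,1\}$.*

Our argument also gives bounds for arbitrary divisions. The first recovers the order in [13].

**Proposition 6.** *Under Assumption 3, every division with sufficiently small maximum radius has error $O(\overline{\operatorname{rad}}\,\Delta)$. The error is $O((\overline{\operatorname{rad}}\,\Delta)^2)$ if $P$ has an optimal solution whose function is $C^2$ on a neighborhood of $\Theta$. In particular, this holds if $\mathcal F$ does not depend on $\phi$.*

### 4.2. Proof

We first estimate the margin that the dilated constraint needs on one subregion. The slope of an affine function enters this estimate only in the third order, so a slope $1/\rho$ is affordable on a subregion of diameter $\rho$. We then construct $O(\rho^{-p})$ simplices that follow the graph of an optimal function, and finally reduce the slopes on them to $1/\rho$.

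Constants in $O(\cdot)$ may depend on the problem, $S$, the arborescence, and other objects fixed once and for all. They do not depend on the subregion or on the affine map or matrix point considered on it.

Let $\sigma$ have the vertices $\theta^{(q)}$. A *matrix point* of $\sigma$ is a tuple $X=(X_1,\dots,X_p)$ of the form

$$
X_i=\sum_q\theta_i^{(q)}\Lambda_q,\qquad\Lambda_q\succeq O,\qquad\sum_q\Lambda_q=I_\nu ,
$$

where the size $\nu\ge1$ is arbitrary. Put $X^0:=I$ and $X^{\alpha+e_i}:=X_iX^\alpha$ along each arc of the arborescence. For fixed $(x,u)$, define

$$
\widehat F(X):=\sum_{\alpha\in V}F_\alpha(x,u)\otimes\operatorname{sym}X^\alpha .
$$

**Lemma 7.** *If (1) holds for some $W$, then $\widehat F(X)\succeq O$ at every matrix point of $\sigma$. If $\widehat F(X)\succ O$ at every matrix point of $\sigma$, then (1) holds for some $W$.*

*Proof.* Write $H_q:=H(\theta^{(q)})$. Consider a matrix point and a block row $Z=(Z_\alpha)_{\alpha\in V}$ with $\nu\times m$ blocks. The block of $\sum_q\Lambda_qZH_q$ belonging to an arc $(\alpha,\alpha+e_i)$ is $Z_{\alpha+e_i}-X_iZ_\alpha$. Hence

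$$
\sum_q\Lambda_qZH_q=O\iff Z_\alpha=X^\alpha Z_0\quad(\forall\alpha\in V).\tag{3}
$$

When these conditions hold, the matrices $Y_q:=Z^{\mathrm T}\Lambda_qZ\succeq O$ satisfy, for every $W$,

$$
\sum_q\operatorname{tr}Y_q(G+H_qW^{\mathrm T}+WH_q^{\mathrm T})
=2\sum_\alpha\operatorname{tr}(Z_0^{\mathrm T}X^\alpha Z_0F_\alpha)=2z^{\mathrm T}\widehat F(X)z,\tag{4}
$$

where $z$ stacks the columns of $Z_0$. Since $Z_0$ is arbitrary, the first assertion follows.

For the second, suppose that no $W$ satisfies (1). Separate the affine space of tuples $(G+H_qW^{\mathrm T}+WH_q^{\mathrm T})_q$ from the open cone of positive definite tuples. This gives matrices $Y_q\succeq O$, not all zero, for which the left-hand side of (4) is nonpositive for every $W$. In particular, $\sum_qY_qH_q=O$.

Factor $\sum_qY_q=Z^{\mathrm T}Z$ with $Z$ of full row rank. Since $O\preceq Y_q\preceq Z^{\mathrm T}Z$, we can write $Y_q=Z^{\mathrm T}\Lambda_qZ$ with $\Lambda_q\succeq O$ and $\sum_q\Lambda_q=I$. Injectivity of $Z^{\mathrm T}$ gives the conditions in (3), and $Z\ne O$ then forces $Z_0\ne O$. By (4), $\widehat F(X)$ is not positive definite. $\square$

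For a subregion $\sigma$ of diameter $h$ and an affine map $\psi:\mathbb R^p\to\mathbb R^{n_\phi}$, put

$$
\delta(\sigma,\psi):=h^2+h\operatorname{diam}\psi(\sigma)+h^3\|\nabla\psi\| .
$$

By Assumption 3 (c), we have $\psi=\phi_u$ for some $u$.

**Lemma 8.** *For each $R>0$, there is $K>0$ with the following property. Suppose that $h\le1$, $\|x\|\le R$, $\|\psi\|\le R$ on $\sigma$, and*

$$
\mathcal F(x,\psi(\theta);\theta)\succ K\,\delta(\sigma,\psi)\,I\qquad(\forall\theta\in\operatorname{ver}\sigma).
$$

*Then (1) holds with $\phi_u=\psi$ and some $W$.*

*Proof.* Abbreviate $F(\theta):=F(x,u;\theta)$ and $\delta:=\delta(\sigma,\psi)$. Fix $\theta^{\mathrm c}\in\sigma$ and a matrix point $X$. For symmetric matrices or scalars $A_q$, positivity of the $\Lambda_q$ gives

$$
\Big\|\sum_qA_q\otimes\Lambda_q\Big\|\le\max_q\|A_q\|.\tag{5}
$$

In particular, $D_i:=X_i-\theta_i^{\mathrm c}I$ has norm at most $h$.

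Expand each product $X^\alpha$ in the $D_i$. Symmetrization gives $D_iD_j$ and $D_jD_i$ equal coefficients. The terms of degree at most two in $\operatorname{sym}X^\alpha$ are therefore those of the ordinary Taylor expansion of $\theta^\alpha$, whatever the order of the factors. Since $\|F_\alpha(x,u)\|=O(1+\|\nabla\psi\|)$, the remaining terms contribute $O(h^3(1+\|\nabla\psi\|))=O(\delta)$. With $F^{\mathrm{lin}}$ the first-order Taylor polynomial of $F$ at $\theta^{\mathrm c}$, we obtain

$$
\widehat F(X)=\sum_qF^{\mathrm{lin}}(\theta^{(q)})\otimes\Lambda_q+\frac12\sum_{i,j}\partial_i\partial_jF(\theta^{\mathrm c})\otimes D_iD_j+O(\delta).\tag{6}
$$

Put $\eta:=\psi-\psi(\theta^{\mathrm c})$. Then $F=B_0+\sum_{l=1}^{n_\phi}\eta_lB_l$, where $B_0(\theta):=\mathcal F(x,\psi(\theta^{\mathrm c});\theta)$ and $B_l(\theta)$ is the coefficient of $a_l$ in $\mathcal F(x,a;\theta)$. The polynomials $B_0$ and $B_l$ have coefficients $O(1)$. The second sum in (6), with its factor $1/2$, equals

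$$
\frac12\sum_{i,j}\partial_i\partial_jB_0(\theta^{\mathrm c})\otimes D_iD_j+\sum_{l,j}\partial_jB_l(\theta^{\mathrm c})\otimes\operatorname{sym}(N_lD_j),
$$

where

$$
N_l:=\sum_i(\partial_i\eta_l)D_i=\sum_q\eta_l(\theta^{(q)})\Lambda_q .
$$

By (5), $\|N_l\|\le\operatorname{diam}\psi(\sigma)$, so this sum is $O(\delta)$. On $\sigma$, we also have

$$
F(\theta)-F^{\mathrm{lin}}(\theta)=O(h^2)+\sum_l\eta_l(\theta)\big(B_l(\theta)-B_l(\theta^{\mathrm c})\big)=O(\delta).
$$

Using (5) again, we find a constant $K$ such that

$$
\Big\|\widehat F(X)-\sum_qF(\theta^{(q)})\otimes\Lambda_q\Big\|\le K\delta .
$$

The hypothesis now gives $\widehat F(X)\succ O$, and Lemma 7 applies. $\square$

We next choose the solution to be approximated.

**Lemma 9.** *There are a vector $x^*$ and a bounded semialgebraic map $\phi^*:\Theta\to\mathbb R^{n_\phi}$ such that $E(x^*)\succeq O$, $c^{\mathrm T}x^*=\inf P$, and $\mathcal F(x^*,\phi^*(\theta);\theta)\succeq O$ on $\Theta$.*

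*Proof.* Pass to a subsequence in Assumption 3 (b) along which $x_k$ converges, and call the limit $x^*$. For each $\theta$, the closed convex set $\{a\mid\mathcal F(x^*,a;\theta)\succeq O\}$ contains the accumulation points of $\phi_k(\theta)$. Let $\phi^*(\theta)$ be its element of least norm. This map is bounded by (b) and is semialgebraic by the Tarski–Seidenberg theorem. $\square$

By Assumption 3 (a), each point of $\Theta$ has a neighborhood on which $\mathcal F(x^0,b;\theta)$ is uniformly positive definite for some constant vector $b$. A finite subcover and its Lebesgue number give $\mu>0$, $h_0\in(0,1]$, and finitely many vectors $b$ with the following property: on each subregion of diameter at most $h_0$, one of these vectors satisfies

$$
\mathcal F(x^0,b;\theta)\succeq\mu I.\tag{7}
$$

Fix $R$ larger than $\|x^*\|$, $\|x^0\|$, $\sup\|\phi^*\|+1$, and the norms of these vectors. Let $K$ be as in Lemma 8.

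We call a subregion $\sigma$ *$\epsilon$-good* if some affine map $\psi$ satisfies

$$
\|\psi\|\le R\ \text{ on }\sigma,\qquad\delta(\sigma,\psi)\le\epsilon,\qquad\mathcal F(x^*,\psi(\theta);\theta)\succeq-\epsilon I\quad(\forall\theta\in\operatorname{ver}\sigma).
$$

**Lemma 10.** *There are positive constants $\epsilon_1$, $C_1$, and $c_1$ such that the following hold for $0<\epsilon\le\epsilon_1$.*

*(a) If all members of a division $\Delta$ are $\epsilon$-good, then $\inf P(\Delta)-\inf P\le C_1\epsilon$.*

*(b) Every subregion of diameter at most $c_1\epsilon$ is $\epsilon$-good.*

*Proof.* Put $\epsilon_1:=\min\{h_0^2,\ \mu/(K+2)\}$, $\tau:=(K+2)\epsilon/\mu\le1$, and $x:=(1-\tau)x^*+\tau x^0$. Then $E(x)\succeq O$ and $c^{\mathrm T}x=\inf P+O(\epsilon)$.

Let $\sigma$ be $\epsilon$-good with the map $\psi$. Its diameter is at most $\sqrt\epsilon\le h_0$, so (7) holds on it for some $b$. The map $\widetilde\psi:=(1-\tau)\psi+\tau b$ is bounded by $R$ on $\sigma$ and has $\delta(\sigma,\widetilde\psi)\le\epsilon$. At the vertices,

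$$
\mathcal F(x,\widetilde\psi(\theta);\theta)\succeq(\tau\mu-\epsilon)I=(K+1)\epsilon I .
$$

Lemma 8 gives $x\in\mathcal X(\sigma)$, which proves (a).

For (b), take the constant map $\psi:=\phi^*(\theta^{\mathrm c})$ with any $\theta^{\mathrm c}\in\sigma$. Then $\delta(\sigma,\psi)=h^2$, and $\mathcal F(x^*,\psi;\theta)\succeq-O(h)I$ on $\sigma$. $\square$

*Proof of Proposition 6.* The linear bound follows from Lemma 10. That lemma does not use semialgebraicity, so in the smooth case we may take the given optimal solution as $(x^*,\phi^*)$. Let $\psi$ be the first-order Taylor polynomial of $\phi^*$ at a point of $\sigma$. Then $\|\nabla\psi\|=O(1)$ and $\|\psi-\phi^*\|=O(h^2)$ on $\sigma$. Hence $\sigma$ is $O(h^2)$-good for small $h$, and Lemma 10 (a) applies. $\square$

We turn to the construction of the division. A *chart* for a map $\phi$ on $U\subseteq\mathbb R^p$ is a semialgebraic map $f:(0,1)^p\to U$ with two properties. First, each $f_i$ depends only on $t_1,\dots,t_i$ and is strictly increasing in $t_i$. Second, both $f$ and $\phi\circ f$ are Lipschitz.

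**Proposition 11** (Yomdin–Gromov lemma, cellular form [3, Theorem 2])**.** *A bounded semialgebraic map on a bounded semialgebraic set $U\subset\mathbb R^p$ has finitely many charts whose images cover $U$ up to a semialgebraic set of dimension less than $p$.*

This is the $C^1$ case of the cited theorem, after rescaling and discarding the maps defined on lower-dimensional cells. The images may overlap and have curved boundaries. The next lemma produces a division into simplices from them. Let

$$
T_p:=\{\theta\in\mathbb R^p\mid1\ge\theta_1\ge\dots\ge\theta_p\ge0\},
$$

with the conventions that $T_0$ is a point and $\theta_0=1$.

**Lemma 12.** *Let $\phi$ be a bounded semialgebraic map on a dense semialgebraic subset of $T_p$, and let $\Gamma$ be the closure of its graph. There is a constant $C$ such that, for every large integer $k$, the simplex $T_p$ has a division into at most $Ck^p$ simplices with the following property. The vertices of each simplex are the projections of points of $\Gamma$ whose mutual distances are at most $C/k$.*

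*Proof.* We use induction on $p$, for target spaces of all dimensions. The case $p=0$ is trivial. Let $p\ge1$ and write $\theta=(\theta',\theta_p)$.

*Step 1: a map on $T_{p-1}$.* Take the charts of Proposition 11. For each chart $f$, the map $g:=(f,\phi\circ f)$ extends to a Lipschitz map $[0,1]^p\to\Gamma$. We use the same letters for the extensions.

Take a cylindrical decomposition of $\mathbb R^p$ adapted to $T_p$ and to the images $f((0,1)^p)$. Let $\Omega_1,\Omega_2,\dots$ be the finitely many open cells of the induced decomposition of $T_{p-1}$. Their union is dense in $T_{p-1}$. Over $\Omega_\kappa$, there are semialgebraic functions

$$
0=\xi_0<\xi_1<\dots<\xi_L=\theta_{p-1},\qquad L=L(\kappa),
$$

such that each band $\xi_{l-1}(\theta')<\theta_p<\xi_l(\theta')$ is an open cell. Being open, the band meets the image of a chart, and so it is contained in that image. Choose such a chart $f^{\kappa l}$, with the associated map $g^{\kappa l}$.

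Let $\theta'\in\Omega_\kappa$. By the first property of a chart, exactly one $t'\in(0,1)^{p-1}$ is sent to $\theta'$ by the first $p-1$ components of $f^{\kappa l}$. There are then unique points $z_l^-,z_l^+\in\{t'\}\times[0,1]$ with

$$
f^{\kappa l}(z_l^-)=(\theta',\xi_{l-1}(\theta')),\qquad f^{\kappa l}(z_l^+)=(\theta',\xi_l(\theta')).
$$

Define

$$
\Psi(\theta'):=(\kappa,z_1^-,z_1^+,\dots,z_L^-,z_L^+),
$$

padded with zeros to a length independent of $\kappa$. This is a bounded semialgebraic map on $\bigcup_\kappa\Omega_\kappa$. Let $\Gamma'$ be the closure of its graph.

For $\zeta=(\theta',\kappa,z_1^-,z_1^+,\dots)\in\Gamma'$, $1\le l\le L(\kappa)$, and $0\le r\le k$, put

$$
\gamma_{l,r}(\zeta):=g^{\kappa l}\Big(\big(1-\tfrac rk\big)z_l^-+\tfrac rk z_l^+\Big)\in\Gamma .
$$

The first $p-1$ coordinates of this point are $\theta'$. Its $p$th coordinate $y_{l,r}(\zeta)$ satisfies

$$
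0=y_{1,0}\le\dots\le y_{1,k}=y_{2,0}\le\dots\le y_{L,k}=\theta_{p-1}.\tag{8}
$$

Both statements hold on the graph of $\Psi$ by construction. They extend to $\Gamma'$ by continuity, because the integer $\kappa$ is locally constant on $\Gamma'$.

*Step 2: stacking simplices.* Apply the induction hypothesis to $\Psi$, and call the constant $C'$. Let $\sigma'$ be one of the resulting simplices in $T_{p-1}$, and let $\zeta_1,\dots,\zeta_p\in\Gamma'$ be the points over its vertices. For $k>C'$, these points share the same $\kappa$.

For $1\le l\le L$, $1\le r\le k$, and $0\le q\le p$, let $\chi_{l,r,q}$ be the affine function on $\sigma'$ whose value at the $i$th vertex is $y_{l,r}(\zeta_i)$ for $i\le q$ and $y_{l,r-1}(\zeta_i)$ for $i>q$. By (8), these functions form, in lexicographic order, a nondecreasing sequence from $0$ to $\theta_{p-1}$. The last function for one pair $(l,r)$ equals the first function for the next pair.

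The functions $\chi_{l,r,q-1}$ and $\chi_{l,r,q}$ differ at most at the $q$th vertex. The region between their graphs is therefore the projection to $\mathbb R^p$ of the convex hull of the $p+1$ points

$$
\gamma_{l,r}(\zeta_1),\dots,\gamma_{l,r}(\zeta_q),\quad\gamma_{l,r-1}(\zeta_q),\dots,\gamma_{l,r-1}(\zeta_p).\tag{9}
$$

It is either a $p$-simplex or a set of volume zero. As $\sigma',l,r,q$ vary, these regions cover $T_p$ and have disjoint interiors. Those of positive volume still cover $T_p$, since their union is closed and dense. Their number is at most $C'k^{p-1}\cdot pk\max_\kappa L(\kappa)$.

Finally, the points (9) are images, under the single Lipschitz map $g^{\kappa l}$, of points whose mutual distances are at most $(C'+1)/k$. Their own mutual distances are thus $O(1/k)$. $\square$

These simplices may be arbitrarily thin, so interpolation at their vertices may give slopes too large for Lemma 8. A nearest-point projection removes this difficulty. From now on, $\Gamma$ is the closure of the graph of $\phi^*$. Every $(\theta,a)\in\Gamma$ satisfies $\|a\|\le R$ and $\mathcal F(x^*,a;\theta)\succeq O$.

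**Lemma 13.** *Let $\sigma\subseteq\Theta$ be a simplex with vertices $\theta^{(0)},\dots,\theta^{(p)}$. Suppose that there are points $(\theta^{(q)},a^{(q)})\in\Gamma$ with mutual distances at most $\rho\le1$. Then $\sigma$ has a division into $O(1)$ simplices, each of which is $O(\rho^2)$-good.*

*Proof.* Let $\Sigma$ be the simplex with vertices $v_q:=(\theta^{(q)},\rho a^{(q)})$. For $\theta\in\sigma$, let $(\pi(\theta),\rho\psi(\theta))$ be the point of $\Sigma$ nearest to $y(\theta):=(\theta,\rho a^{(0)})$.

Projection onto a convex set is nonexpansive, so $\psi$ is Lipschitz with constant $1/\rho$. Its values lie in the convex hull of the $a^{(q)}$, so $\|\psi\|\le R$ and $\operatorname{diam}\psi(\sigma)\le\rho$. Moreover, $\Sigma$ contains a point $(\theta,\rho a)$ with $\|a-a^{(0)}\|\le\rho$. This point is within $\rho^2$ of $y(\theta)$, and therefore

$$
\|\pi(\theta)-\theta\|\le\rho^2.\tag{10}
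$$

Write $(\pi(\theta),\psi(\theta))=\sum_q\lambda_q(\theta^{(q)},a^{(q)})$ as a convex combination. Expand the polynomial $\mathcal F(x^*,\cdot\,;\cdot)$ about this point. The linear terms cancel in the weighted sum, so

$$
\mathcal F(x^*,\psi(\theta);\pi(\theta))=\sum_q\lambda_q\mathcal F(x^*,a^{(q)};\theta^{(q)})+O(\rho^2).
$$

Together with (10), this gives $\mathcal F(x^*,\psi(\theta);\theta)\succeq-O(\rho^2)I$ on $\sigma$.

It remains to divide $\sigma$ into pieces on which $\psi$ is affine. For a nonempty set $\mathcal I\subseteq\{0,\dots,p\}$, fix $q_0\in\mathcal I$ and let $\Pi_{\mathcal I}$ be the orthogonal projection onto the affine hull of $\{v_q\}_{q\in\mathcal I}$. The point of $\Sigma$ nearest to $y$ lies in the relative interior of the corresponding face exactly when $\Pi_{\mathcal I}y$ has positive barycentric coordinates in that face and

$$
(y-\Pi_{\mathcal I}y)^{\mathrm T}(v_q-v_{q_0})\le0\qquad(q\notin\mathcal I).
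$$

In that case the nearest point is $\Pi_{\mathcal I}y$. For $y=y(\theta)$, these conditions are $p+1$ affine inequalities in $\theta$, and the sets they define partition $\sigma$. The closures of the full-dimensional sets divide $\sigma$ into fewer than $2^{p+1}$ convex polytopes, each with at most $2p+2$ facets. The map $\psi$ is affine on each of them.

Triangulate these polytopes without adding vertices. The number of simplices is bounded in terms of $p$, and each simplex $\sigma''$ satisfies $\delta(\sigma'',\psi)\le\rho^2+\rho\cdot\rho+\rho^3/\rho=3\rho^2$. $\square$

*Proof of Theorem 4.* Divide $\Theta$ into finitely many simplices, each an affine image of $T_p$. Apply Lemma 12 to $\phi^*$ on each of them, and then apply Lemma 13 with $\rho=O(1/k)$. For some constant $C_2$ and every large $k$, this gives a division into at most $C_2k^p$ simplices that are $C_2k^{-2}$-good and have diameter at most $C_2/k$. By Lemma 10 (a), its error is at most $C_1C_2k^{-2}$. The choice $k=\lfloor(J/C_2)^{1/p}\rfloor$ proves the theorem. $\square$

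## 5. Adaptive division

The preceding construction uses $(x^*,\phi^*)$. We now give an algorithm that does not. It follows the idea of Algorithm 6 in [13], which is to subdivide where the constraints determine the optimal value, but it selects the subregions differently.

Fix a division $\Delta_0$ into simplices, and identify each of them affinely with $T_p$. For $h=1,\frac12,\frac14,\dots$, the hyperplanes $\theta_i\in h\mathbb Z$ and $\theta_i-\theta_j\in h\mathbb Z$ cut $T_p$ into $h^{-p}$ simplices, each obtained from $hT_p$ by a coordinate permutation and a translation [9]. We call their images in $\Theta$ the *dyadic simplices of size $h$*. To *split* one is to replace it by the $2^p$ dyadic simplices of size $h/2$ that it contains.

For a family $\mathcal B$ of subregions, put

$$
v(\mathcal B):=\inf\{c^{\mathrm T}x\mid x\in\mathcal X(\sigma)\ \ (\forall\sigma\in\mathcal B)\},
$$

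with $\inf\emptyset=+\infty$. Thus $v(\Delta)=\inf P(\Delta)$. A *basis* of $\Delta$ is a minimal nonempty subfamily $\mathcal B$ with $v(\mathcal B)=v(\Delta)$. One can be found by trying to delete each subregion in turn. We assume that these optimal values are computed exactly.

A basis has at most $n+1$ members. Indeed, the convex sets $\mathcal X(\sigma)\cap\{x\mid c^{\mathrm T}x<v(\Delta)\}$, $\sigma\in\mathcal B$, have empty intersection. By Helly's theorem, at most $n+1$ of them already do.

**Algorithm 14.** For $t=0,1,2,\dots$, perform the following steps.

1. Solve $P(\Delta_t)$ and find a basis $\mathcal B_t$ of $\Delta_t$.
2. Split every member of $\mathcal B_t$, and call the new division $\Delta_{t+1}$. $\square$

**Theorem 15.** *The divisions produced by Algorithm 14 have the following properties.*

*(a) We have $|\Delta_t|\le|\Delta_0|+(n+1)2^pt$. Moreover, $\inf P(\Delta_t)\le\inf P(\Delta')$ for every division $\Delta'$ obtainable from $\Delta_0$ by at most $t$ splittings.*

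*(b) Under Assumption 3, as $t\to\infty$,*

$$
\inf P(\Delta_t)-\inf P=\begin{cases}O(|\Delta_t|^{-2}),&p=1,\\ O(|\Delta_t|^{-1/(p-1)}),&p\ge2.\end{cases}
$$

Part (a) says that the algorithm matches the best dyadic division while using at most $n+1$ times as many splittings. Its proof resembles Clarkson's argument for linear programming [6]. The counting in (b) is in the tradition of adaptive approximation [4, 7].

*Proof.* (a) The bound on $|\Delta_t|$ follows from $|\mathcal B_s|\le n+1$. Let $\mathcal T$ be the set of simplices split in the construction of $\Delta'$, so that $|\mathcal T|\le t$. Every dyadic simplex outside $\mathcal T$ is contained in a member of $\Delta'$. By Proposition 2, a family $\mathcal B$ of such simplices has $v(\mathcal B)\le v(\Delta')$.

Suppose that $v(\Delta_t)>v(\Delta')$. Splitting does not increase $v$, so $v(\mathcal B_s)=v(\Delta_s)>v(\Delta')$ for $s=0,\dots,t$. Each of these $t+1$ pairwise disjoint bases must then meet $\mathcal T$, which is impossible.

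(b) For $0<\epsilon\le\epsilon_1$, let $\mathcal N(\epsilon)$ be the number of dyadic simplices that are not $\epsilon$-good. By Lemma 10 (b), their sizes are at least a constant times $\epsilon$. Splitting such simplices until none remains takes at most $\mathcal N(\epsilon)$ steps. Part (a) and Lemma 10 (a) therefore give

$$
\inf P(\Delta_t)-\inf P\le C_1\epsilon\qquad\text{whenever }t\ge\mathcal N(\epsilon).\tag{11}
$$

To estimate $\mathcal N(\epsilon)$, choose an open semialgebraic set $U$, dense in $\Theta$, on which $\phi^*$ is $C^1$. Put $w:=1+\|\nabla\phi^*\|$ and $U_\lambda:=\{\theta\in U\mid w(\theta)<\lambda\}$. We need two facts.

First, $w$ is integrable on $U$. The intersection of $U$ with a line parallel to a coordinate axis splits into a uniformly bounded number of intervals on which a given component of $\phi^*$ is monotone. Since $\phi^*$ is bounded, the absolute value of the corresponding partial derivative has a uniformly bounded integral along these lines. Fubini's theorem gives the claim.

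Second, the boundaries $\partial U_\lambda$ form a bounded semialgebraic family of sets of dimension at most $p-1$. Each member of such a family is covered by $O(h^{1-p})$ balls of radius $h\le1$, with a constant uniform over the family [20, Chapter 5]. Hence $\partial U_\lambda$ meets $O(h^{1-p})$ dyadic simplices of size $h$, uniformly in $\lambda$.

Suppose that a dyadic simplex $\sigma$ of size $h$ lies in $U_\lambda$, so that $\lambda>1$. Let $\psi$ be the affine interpolant of $\phi^*$ at its vertices. Only finitely many shapes of dyadic simplices occur, so $\|\nabla\psi\|=O(\lambda)$ and $\delta(\sigma,\psi)=O(\lambda h^2)$. Thus $\sigma$ is $\epsilon$-good if $\lambda=c_2\epsilon/h^2$ for a suitable constant $c_2>0$.

With this $\lambda$, a simplex of size $h$ that is not $\epsilon$-good either meets $\partial U_\lambda$ or is disjoint from $U_\lambda$. The number of such simplices is

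$$
O\big(h^{1-p}+h^{-p}\operatorname{vol}\{\theta\in U\mid w(\theta)\ge c_2\epsilon/h^2\}\big).
$$

Sum this over the dyadic sizes $h$ that are at least a constant times $\epsilon$. The first term contributes $O(1+\log(1/\epsilon))$ for $p=1$ and $O(\epsilon^{1-p})$ for $p\ge2$. For the second, exchanging summation and integration leaves a geometric series and gives

$$
O\Big(\int_U\min\big\{1/\epsilon,\ \sqrt{w/\epsilon}\,\big\}^p\,d\theta\Big).
$$

The integrand is at most $\epsilon^{-1/2}w$ for $p=1$, and at most $\epsilon^{-(p-2)}\cdot w/\epsilon$ for $p\ge2$. Hence $\mathcal N(\epsilon)=O(\epsilon^{-1/2})$ for $p=1$ and $\mathcal N(\epsilon)=O(\epsilon^{1-p})$ for $p\ge2$. By (11), the error is $O(t^{-2})$ and $O(t^{-1/(p-1)})$, respectively. Since $|\Delta_t|=O(t)$, the assertion follows. $\square$

## 6. Examples

We first give the examples that prove optimality of the exponent. For $p\ge2$, the loss is caused by matrix dilation itself, which is why a higher degree of $\phi_u$ does not help. Throughout this section, $x$ is a scalar to be minimized and $E\equiv1$.

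*Proof of Theorem 5.* For $p\ge2$, take

$$
\mathcal F(x,a;\theta):=\begin{bmatrix}1&\theta^{\mathrm T}\\ \theta&\theta\theta^{\mathrm T}+xI_p\end{bmatrix}.
$$

This matrix is positive semidefinite exactly when $x\ge0$ and is positive definite when $x>0$. Hence Assumption 3 (a) and (b) hold, and $\inf P=0$.

Let $x\in\mathcal X(\sigma)$ and let $X$ be a matrix point of $\sigma$. For any arborescence, $\operatorname{sym}X^{e_i+e_j}=\operatorname{sym}(X_iX_j)$. The Schur complement of the leading identity block of $\widehat F(X)$ thus has diagonal blocks $xI$ and off-diagonal blocks $\frac12(X_jX_i-X_iX_j)$. By Lemma 7, it is positive semidefinite, so

$$
x\ge\tfrac12\|X_iX_j-X_jX_i\| .
$$

Choose three vertices $\theta^{(0)}$, $\theta^{(0)}+y$, and $\theta^{(0)}+z$ of $\sigma$. Give them the weights $I-\Lambda_1-\Lambda_2$, $\Lambda_1$, and $\Lambda_2$, where

$$
\Lambda_1=\frac12\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad\Lambda_2=\frac14\begin{bmatrix}1&1\\1&1\end{bmatrix},
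$$

and give the other vertices weight zero. The weights are positive semidefinite because $O\preceq\Lambda_1,\Lambda_2\preceq I/2$. Then $X_i=\theta_i^{(0)}I+y_i\Lambda_1+z_i\Lambda_2$ and $\|\Lambda_1\Lambda_2-\Lambda_2\Lambda_1\|=1/8$. Consequently,

$$
|y_iz_j-y_jz_i|\le16x\qquad\text{for all }i,j .
$$

The parallelogram spanned by $y$ and $z$ therefore has area at most $16px$.

Now choose the first two vertices to realize the diameter $h$ of $\sigma$. Choose the third at the largest distance $r$ from the line through them. Then $r\le h$ and $hr\le16px$. The polytope lies in a box with sides $h,2r,\dots,2r$, so

$$
\operatorname{vol}\sigma\le2^{p-1}hr^{p-1}\le2^p(hr)^{p/2}\le(64px)^{p/2}.
$$

If $x$ is feasible for $P(\Delta)$, summation over $\sigma\in\Delta$ gives $1\le|\Delta|(64px)^{p/2}$, as required.

For $p=1$ and $S=\{0,1\}$, use the constraint $|\phi(\theta)-\theta^2|\le x$. It satisfies Assumption 3 and has optimal value zero. Some interval of $\Delta$ has length $h\ge1/|\Delta|$. For affine $\phi_u$, the second difference of $\theta^2-\phi_u(\theta)$ at its endpoints and midpoint is $h^2/2$. Hence $4x\ge h^2/2$, which gives $x\ge|\Delta|^{-2}/8$. $\square$

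We next show that the division must be adapted. In Example 1, divide $\Theta$ into $J=k^p$ equal cubes with $k$ odd. Their radius is $r=1/k$. Let $d\ge1$ bound the degree of $\phi_u$. On the central cube, a feasible solution gives a polynomial $a(s):=\phi_u(s,0,\dots,0)$ with $|a|\le1$ on $[-r,r]$. Markov's inequality gives $|a'|\le d^2/r$ there. If $a(0)\le0$, then $a(s)\le1/2$ at $s=r/(2d^2)$, and so

$$
x\ge s(1-a(s))\ge\frac r{4d^2}=\frac{J^{-1/p}}{4d^2}.
$$

The case $a(0)\ge0$ is symmetric. Thus no bound of higher order in the maximum radius holds for all divisions under Assumption 3.

Finally, piecewise constant functions do not suffice. On $[0,1]^p$, impose $|\phi_i(\theta)-\theta_i|\le x$ for $i=1,\dots,p$, so that $\inf P=0$. With $S=\{0\}$, every subregion must lie in a cube of side $2x$. Hence $\inf P(\Delta)\ge\frac12|\Delta|^{-1/p}$ for every division.

## 7. Conclusion

For strictly feasible problems with a bounded minimizing sequence, the matrix-dilation approach with affine pieces attains an error $O(J^{-2/p})$ on suitable divisions into at most $J$ simplices. This doubles the exponent obtained from [13]. The exponent is optimal in the worst case for every degree when $p\ge2$, and for affine pieces when $p=1$. Algorithm 14 attains it for $p\le2$, while for $p\ge3$ we have proved only the exponent $1/(p-1)$ for that algorithm. It remains open to find a comparably simple algorithm with exponent $2/p$ for $p\ge3$, and to extend the results to constraints containing derivatives of $\phi$, as in Section 7 of [13].

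## References

[1] G. Bareilles, J. Aspman, J. Němeček, and J. Mareček, "Piecewise polynomial regression of tame functions via integer programming," arXiv:2311.13544, 2023.

[2] A. Bemporad and C. Filippi, "An algorithm for approximate multiparametric convex programming," *Computational Optimization and Applications*, vol. 35, pp. 87–108, 2006.

[3] G. Binyamini and D. Novikov, "The Yomdin–Gromov algebraic lemma revisited," *Arnold Mathematical Journal*, vol. 7, 2021; arXiv:2009.02082.

[4] M. Sh. Birman and M. Z. Solomjak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Mathematics of the USSR-Sbornik*, vol. 2, pp. 295–317, 1967.

[5] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Berlin, Germany: Springer, 1998.

[6] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM*, vol. 42, no. 2, pp. 488–499, 1995.

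[7] R. A. DeVore, "Nonlinear approximation," *Acta Numerica*, vol. 7, pp. 51–150, 1998.

[8] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge, UK: Cambridge University Press, 1998.

[9] H. Freudenthal, "Simplizialzerlegungen von beschränkter Flachheit," *Annals of Mathematics*, vol. 43, pp. 580–582, 1942.

[10] J. W. Helton, I. Klep, and S. McCullough, "The convex Positivstellensatz in a free algebra," *Advances in Mathematics*, vol. 231, pp. 516–534, 2012.

[11] I. Masubuchi, A. Kume, and E. Shimemura, "Spline-type solution to parameter-dependent LMIs," in *Proceedings of the 37th IEEE Conference on Decision and Control*, 1998, pp. 1753–1758.

[12] Y. Oishi, "A region-dividing approach to robust semidefinite programming and its error bound," Technical Report METR 2006-10, University of Tokyo, 2006.

[13] Y. Oishi, "Asymptotic exactness of parameter-dependent Lyapunov functions: an error bound and exactness verification," Technical Report NANZAN-TR-2007-02, Nanzan Academic Society, 2007.

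[14] Y. Oishi and T. Alamo, "Robust semidefinite programming problems with general nonlinear parameter dependence: approaches using the DC-representations," Technical Report NANZAN-TR-2010-05, Nanzan Academic Society, 2011.

[15] Y. Oishi and Y. Isaka, "Exploiting sparsity in the matrix-dilation approach to robust semidefinite programming," Technical Report METR 2006-63, University of Tokyo, 2006.

[16] Z. Rezaei, N. Wei, and E. Han, "Scalable finite adaptability via polyhedral partition and learning," arXiv:2606.06927, 2026.

[17] C. W. Scherer, "Robust performance analysis for parameter dependent systems using tensor product splines," in *Proceedings of the 37th IEEE Conference on Decision and Control*, 1998, pp. 2216–2221.

[18] Y. Xu and F. Jabbari, "GriD-LMIA: a gridding-based assembler for solving differentiable parameter-dependent linear matrix inequalities," arXiv:2608.03175, 2026.

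[19] Y. Yomdin, "Smooth parametrizations in dynamics, analysis, diophantine and computational geometry," arXiv:1406.1719, 2014.

[20] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics, vol. 1834. Berlin, Germany: Springer, 2004.
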